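# Sharp Limits for Bregman Denoising of Sparse and Binary Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much Bregman denoising can gain over proximal denoising in standard Gaussian noise, when both the divergence and the convex regularizer can be chosen. Consider $k$-sparse vectors in $\mathbb R^p$, with $p\to\infty$ and $k^2\log p\le cp$, whose nonzero entries have magnitude at least $C\sqrt{\log p}$. Every proximal denoiser has worst-case mean squared error at least $(2-o(1))k\log(p/k)$. We construct a Bregman denoiser with error at most $(1+o(1))k$, as if the support were known. Its mean squared distance to the known-support estimator is $O((k\log p)^2/p)$, and no Bregman denoiser improves on this order. For signals in $\{\pm a\}^p$, with $a$ large and $p\ge\log^2a$, the best worst-case error of a Bregman denoiser has order $p/\log^2a$, against order $p$ for proximal denoisers. The lower bounds follow from an information inequality for estimators that minimize a convex loss plus a convex penalty. We do not claim that the constructions are computationally efficient.**

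## I. Introduction

A structured signal observed in noise is often estimated by minimizing a data-fit term plus a convex penalty. For white Gaussian noise, the likelihood suggests the squared distance as the data-fit term. In this work, we determine what this choice costs for two basic signal models.

Throughout, $y=x_0+z$ with $z\sim\mathcal N(0,I_p)$. The models are the binary signals $\{\pm a\}^p$ and the sparse signals
$$\Sigma_k(a)=\{x:\ |\mathrm{supp}(x)|\le k,\ \ |x_j|\ge a\text{ for all }j\in\mathrm{supp}(x)\}.$$
We write $\|\cdot\|$ for the Euclidean norm, and $v_S$ for $v$ with its entries outside $S$ set to zero. The letters $c,C$ denote positive absolute constants.

### A. Proximal Denoising

For closed proper convex $f$, the proximal denoiser $\mathrm{prox}_f(y)=\operatorname{argmin}_x\frac12\|x-y\|^2+f(x)$ obeys
$$\mathbb E\|\mathrm{prox}_f(y)-x_0\|^2\le\mathbb E\operatorname{dist}^2(z,\partial f(x_0)).\tag{1}$$
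Oymak and Hassibi [2] showed that, after rescaling, this bound is attained in the small-noise limit. Obstructions for convex penalized least squares were also found by Bellec [3], by Celentano and Montanari [4], and recently in [5]. For our models, they take the following form.

*Proposition 1 (Proximal Baseline):* Every proximal denoiser has worst-case mean squared error at least $cp$ on $\{\pm a\}^p$, for $a\ge1$. On $\Sigma_k(a)$ with $a\ge\sqrt{2\log(p/k)}$, its worst-case error is at least $(2-o(1))k\log(p/k)$ as $p/k\to\infty$.

This statement serves only for comparison. Appendix B derives it by rescaling the classical bound of [6]. The usual ways around it are nonconvex penalties [7] and penalties that depend on the data [8].

### B. Bregman Denoising

Jalali, Saunderson, Fazel and Hassibi [1] study the convex program
$$\widehat\theta=\operatorname*{argmin}_\theta\ \mathtt D_\Psi(\theta,\nabla\phi(y))+f(\theta),\qquad T(y)=\nabla\Psi(\widehat\theta).\tag{2}$$
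Here $\mathtt D_\Psi$ is the Bregman divergence of $\Psi$, and $\phi=\Psi^*$ is its conjugate. So that (2) is defined for every $y$, we take $\phi$ finite, differentiable and strictly convex on $\mathbb R^p$. We take $f$ closed, proper and convex, with domain meeting $\Theta=\operatorname{int}\operatorname{dom}\Psi$. We call $T$ a *Bregman denoiser*.

The main result of [1] bounds an error measure attached to $\Psi$ by $\operatorname{dist}(z,\partial f(\nabla\phi(x_0)))$. For $\Psi=\frac12\|\cdot\|^2$, it gives (1). Sections III-B and III-C of [1] point out that $\Psi$ need not match the noise, and that (2) also estimates the mean. This raises two questions. Can another $\Psi$ give a smaller Euclidean error than the best instance of (1)? If so, by how much?

### C. Our Contribution

We answer both questions up to constant factors, in the parameter ranges given below. For a sparse signal with support $S$, the *oracle estimator* $y_S$ has mean squared error $|S|$. Define the *oracle gap*
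$$\mathcal E(T,x_0)=\mathbb E\|T(y)-y_S\|^2.$$
A *randomized* denoiser draws $(\Psi,f)$ independently of the data, and the expectation then includes this draw.

*Theorem 2 (Sparse Signals):* There are absolute constants $c,C$ such that the following hold for $p\ge2$, $1\le k\le cp/\log^2p$ and $a\ge C\sqrt{\log p}$.

(i) Every Bregman denoiser, randomized or not, satisfies
$$\sup_{x_0\in\Sigma_k(a)}\mathcal E(T,x_0)\ge\frac cp\left(\frac{k\log(p/k)}{\log\big(a^2/\log(p/k)\big)}\right)^2.\tag{3}$$

(ii) If $k^2\log p\le cp$, there is a Bregman denoiser such that, for every $x_0$ whose support $S$ has size at most $k$,
$$\mathcal E(T,x_0)\le\frac Cp\left(1+\frac{k\log p}{\log(a^2/\log p)}\right)^2+32\sqrt{\log p}\sum_{j\in S}(a-|x_{0,j}|)_+.\tag{4}$$
For the remaining values of $k$, a randomized Bregman denoiser satisfies (4).

The sum in (4) vanishes on $\Sigma_k(a)$. Hence (3) and (4) match whenever $k\le p^{1-\epsilon}$ and $C\sqrt{\log p}\le a\le p^k$, up to factors depending only on $\epsilon>0$.

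If $k\log^2p=o(p)$, the mean squared error on $\Sigma_k(a)$ is at most $(\sqrt k+\sqrt{\mathcal E})^2\le(1+o(1))k$. The logarithmic factor in Proposition 1 therefore disappears. With $a=C\sqrt{\log p}$, the same denoiser has error $O(k\log p)$ on all $k$-sparse vectors.

*Theorem 3 (Binary Signals):* For all $p\ge1$ and $a\ge C$,
$$\frac{cp}{\log^2a}\ \le\ \inf_T\max_{x_0\in\{\pm a\}^p}\mathbb E\|T(y)-x_0\|^2\ \le\ C\left(1+\frac p{\log^2a}\right),$$
where the infimum is over Bregman denoisers.

Rounding each entry has error at most $2a^2e^{-a^2/2}p$. Thus Bregman denoising beats proximal denoising by an unbounded factor, yet remains far from unrestricted estimation. Both lower bounds come from one inequality.

*Theorem 4 (Information Inequality):* Let $x_0$ be a bounded random vector independent of $z$. Let $T$ be a Bregman denoiser, or more generally a convex denoiser (Definition 5). Suppose $u=T(y)-x_0$ has finite second moment. Then, for every $s\in(0,1)$, the mutual information satisfies
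$$I(x_0;y)\le\Big(\log\frac1s-1+s\Big)\,\mathbb E\langle z,u\rangle+\frac12\,\mathbb E\|sx_0-(1-s)u\|^2.\tag{5}$$

The lower bounds in Theorems 2 and 3 therefore hold for all convex denoisers, with no separability or symmetry assumption. By comparison, [2]–[4] fix the squared loss, and [9], [10] optimize over separable losses in regression. Some restriction on how the data enter is necessary, since general parametric convex programs can realize arbitrary continuous maps [11].

In our constructions, $\Psi$ is the log-partition function of a regular exponential family. The estimators are thus regularized maximum likelihood estimators in the sense of [1], for a deliberately misspecified model. They depend on the model parameters and involve maxima over exponentially many hypotheses. Their purpose is to locate the limits of (2); as a practical method, hard thresholding already approaches the oracle.

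The upper bounds are proved in Section IV, and the lower bounds in Section V.

## II. Background

### A. Convex Analysis

Under our assumptions, $\nabla\Psi:\Theta\to\mathbb R^p$ and $\nabla\phi$ are inverse bijections. Moreover, $\Psi$ grows superlinearly and has no subgradient outside $\Theta$ [13, Sections 13 and 26]. Up to a constant, the objective in (2) is $\Psi(\theta)-\langle y,\theta\rangle+f(\theta)$. It therefore has a unique minimizer, which lies in $\Theta$ and satisfies $y-T(y)\in\partial f(\widehat\theta)$. Equivalently,
$$\widehat\theta=\nabla\phi(T(y))\in\partial f^*(y-T(y)).\tag{6}$$

We also use three facts from [14, Chapter 7].

- An increasing sequence of closed functions epi-converges to its supremum.
- Epi-convergence is preserved by adding a sequence that converges locally uniformly to a finite continuous function.
- If closed proper convex functions epi-converge to a proper function with a unique minimizer, their minimizers converge to it.

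### B. Exponential Families

Let $\Psi(\theta)=\log\int e^{\langle\theta,x\rangle}p_0(x)\,dx$, with $p_0>0$ on $\mathbb R^p$. The family is *regular* if $\operatorname{dom}\Psi$ is open and nonempty. In that case $\Psi$ is closed, essentially smooth and strictly convex, and the mean map $\nabla\Psi$ is a bijection onto $\mathbb R^p$ [15, Chapters 1–3]. Such a $\Psi$ is admissible in (2).

### C. Parity Polytopes

For $v\in\mathbb R^b$ with $b\ge2$, let $\alpha(v)\le\beta(v)$ be the two smallest values among $|v_1|,\dots,|v_b|$. For $t\in[-1,1]$, define
$$\mu(v)=\alpha(v)\prod_j\operatorname{sign}(v_j),\qquad h_t(v)=\|v\|_1-\alpha(v)+t\mu(v).$$

The function $h_{\pm1}(v)$ is the maximum of $\langle\xi,v\rangle$ over sign vectors with $\prod_j\xi_j=\pm1$. Indeed, one matches the signs of $v$ and, if the parity is wrong, flips the sign at the smallest entry. These are the support functions of the parity polytopes used in decoding [16]. Each $h_t$ is a convex combination of $h_1$ and $h_{-1}$, so it is convex and subadditive. It is also nonnegative and Lipschitz.

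## III. Interpretations of the Denoiser

### A. Convex Loss with Convex Penalty

*Definition 5 (convex denoiser):* A convex denoiser is a map
$$T(y)=\operatorname*{argmin}_x\ R(x)+L(y-x),\tag{7}$$
where $R$ is finite and convex, $L$ is closed, proper and convex, and the minimizer exists and is unique for every $y$.

By (6), a Bregman denoiser has this form with $R=\phi$ and $L=f^*$. The same maps are studied as risk-sharing rules in [12].

### B. Maximum Likelihood at Low Temperature

In the other direction, programs like (7) can be solved approximately by (2), uniformly in $y$.

*Lemma 6 (Realization):* Let $R,L:\mathbb R^p\to\mathbb R$ be convex, with $R$ Lipschitz and coercive. Let $\tau,\eta>0$. There is a Bregman denoiser, with $\Psi$ a regular log-partition function, such that for every $y$ the estimate $\widehat x=T(y)$ satisfies $\|y-\widehat x\|_\infty\le\tau$ and
$$R(\widehat x)+L(y-\widehat x)\le\eta+\min_{\|y-x\|_\infty\le\tau}\big[R(x)+L(y-x)\big].$$

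*Proof.* Put $M=p/\eta$ and
$$\Psi(\theta)=\log\int e^{\langle\theta,x\rangle-MR(x)}dx,\qquad f(\theta)=\max_{\|g\|_\infty\le\tau}\ \langle\theta,g\rangle-ML(g).$$
For finite convex $U$, the function $e^{-U}$ is integrable exactly when $U$ grows at least linearly. So $\operatorname{dom}\Psi$ is open and contains $0$.

Take $U=MR-\langle\widehat\theta,\cdot\rangle$, and let $X$ have density proportional to $e^{-U}$. Then $\widehat x=\mathbb EX$. Convexity and integration by parts give the known estimate [17], [18]
$$U(\widehat x)-U(x)\le\mathbb E\,U(X)-U(x)\le\mathbb E\langle\nabla U(X),X-x\rangle=p.$$
By (6), $\|y-\widehat x\|_\infty\le\tau$, and every feasible $x$ satisfies $ML(y-\widehat x)-ML(y-x)\le\langle\widehat\theta,x-\widehat x\rangle$. Add the two inequalities and divide by $M$. ■

### C. The Residual as a Message

Our constructions take $R$ and $L$ to be maxima over hypotheses about the signal. We want the true hypothesis to attain both maxima. The difficulty is that an accurate estimate leaves a residual that is almost pure noise.

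We therefore write a code for the hypothesis into the residual, using the parities of large blocks. Hiding information in parities is a familiar idea in steganography [19]. The next lemma shows that it can be done while keeping equality in the subadditivity of $h_t$.

*Lemma 7 (Splitting):* Let $v\in\mathbb R^b$ have no zero entry, let $S\subseteq[b]$, and let $|w|\le(\beta(v)-\alpha(v))/2$. There is a decomposition $v=x+g$ with
$$h_t(x)+h_t(g)=h_t(v)\ \text{ for all }t,\qquad\mu(g)=w.$$
Moreover, $|\mu(x)|\le\beta(v)$, $\|x-v_S\|_\infty\le\beta(v)$, and $|g_j|\le\max\{|v_j|,\beta(v)\}$ for all $j$.

*Proof.* Let $i$ index an entry of smallest magnitude. Put $\sigma_j=\operatorname{sign}(v_j)$ and $\sigma=\prod_{j\ne i}\sigma_j$. Set $g_i=\sigma w$ and $x_i=v_i-g_i$, so that $|x_i|+|g_i|\le\beta(v)$.

For $j\ne i$, set $g_j=\sigma_j|g_i|$ if $j\in S$, and $x_j=\sigma_j|x_i|$ otherwise. The equation $v=x+g$ determines the other entries. All three vectors lie in the cone
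$$\{r:\ \sigma_jr_j\ge|r_i|\text{ for all }j\ne i\}.$$
On this cone, $\mu(r)=\sigma r_i$ and $h_t(r)=\sum_{j\ne i}\sigma_jr_j+t\sigma r_i$ are linear. The identities follow, and the bounds can be read off the construction. ■

*Lemma 8:* Let $v\in\mathbb R^b$ have independent Gaussian entries of variance one. Then $\Pr[\beta(v)-\alpha(v)\le t]\le bt$ for $t\geq0$. If $b\ge15$ and at least half of the entries are centered, then $\Pr[b\beta(v)>t]\le2e^{-t/10}$ and $\mathbb E\beta(v)^2\le400/b^2$.

The proof is in Appendix A. Together, the lemmas show that writing one number into a block costs squared error $O(1/b)$. Writing $m$ numbers into $p$ coordinates thus costs $O(m^2/p)$.

## IV. Examples: Sparse and Binary Signals

### A. Sparse Signals

We encode the support by a sparse parity-check matrix, in the spirit of [20]. The following lemma is proved in Appendix A.

*Lemma 9:* Let $p$ be large, let $q\ge8$ be an integer, and let $m=\lceil128k\log p/\log q\rceil$. There is a matrix $H\in\mathbb Z_q^{m\times p}$ with two properties.

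- Each column has at most $120\log p$ nonzero entries.
- If $w\in\{0,\pm1\}^p$ has $d\le2k$ nonzero entries, then $Hw$ has at least $16d\log p/\log q$ nonzero entries.

*Proof.* [of Theorem 2(ii)] With $c$ small, the hypotheses force $p$ to be large.

*a) Parameters:* Put
$$C_1=4100,\quad C_2=12C_1+4,\quad\tau=4\sqrt{\log p},\quad q=\big\lfloor(a/(C_2\tau))^{1/4}\big\rfloor.$$
The assumption on $a$ gives $q\ge8$ and $\log q\ge c\log(a^2/\log p)$. Take $m$ and $H$ from Lemma 9, and set
$$b=\lfloor p/(2m)\rfloor,\qquad\Lambda=\tau q^4b/\log p,\qquad\Gamma=3C_1q^4\tau.$$
Then $\Gamma+\tau\le a/4$. The assumption on $k$ gives $b\ge20\log p$.

Fix $2m$ disjoint blocks of $b$ coordinates, arranged in $m$ pairs. Call a support *spread* if it contains at most half of each block. If $k^2\log p\le cp$, then $b\ge2k$, so every support of size at most $k$ is spread.

*b) The denoiser:* For $|S|\le k$ and $l\in[m]$, let $t_l(S)\in\mathbb R^2$ be the unit vector at angle $2\pi(H\mathbf 1_S)_l/q$. Define $F_S(v)$ as the sum of $h_t$ over all blocks of $v$, where the two blocks of pair $l$ use the two coordinates of $t_l(S)$ as their values of $t$. Let $\boldsymbol\mu_l(v)\in\mathbb R^2$ collect the values of $\mu$ on pair $l$. Then
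$$F_{S'}(v)-F_S(v)=\sum_l\langle t_l(S')-t_l(S),\boldsymbol\mu_l(v)\rangle.\tag{8}$$

Let $\kappa$ be the Huber function equal to $t^2/(8\tau)$ for $|t|\le2\tau$, and to $(|t|-\tau)/2$ otherwise. Note that $0\le\kappa(t)\le|t|/2$. With $K(v)=\sum_j\kappa(v_j)$, define
$$\begin{aligned}R_S(x)&=\Lambda F_S(x)+\|x_S\|_1+K(x_{S^c})-a|S|/4,\\ L_S(g)&=\Lambda F_S(g)+\|g_S\|_1+K(g_S).\end{aligned}$$
Let $R=\max_{|S|\le k}R_S$ and $L=\max_{|S|\le k}L_S$. Both are convex and Lipschitz, and $R\ge R_\emptyset\ge K$ is coercive. Let $T$ be given by Lemma 6 with $\eta=1/(8\tau p)$.

Now fix $x_0$ with spread support $S$, and put $\mathcal W=\sum_{j\in S}(a-|x_{0,j}|)_+$. By subadditivity, every $x$ satisfies
$$R(x)+L(y-x)\ge R_S(x)+L_S(y-x)\ge V+K(x-y_S),\tag{9}$$
where $V=\Lambda F_S(y)+\|y_S\|_1-a|S|/4$. It remains to find a point near $y_S$ at which (9) is nearly tight.

*c) A good event:* For pair $l$ of $y$, let $\beta_l$ be the larger of its two values of $\beta$. Let $\gamma_l$ be half the smaller of its two gaps $\beta-\alpha$. For a competitor $S'\ne S$ with $|S'|\le k$, write
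$$d=|S\triangle S'|,\qquad\mathcal D=\{l:\ t_l(S')\ne t_l(S)\}.$$
Lemma 9 gives $|\mathcal D|\ge16d\log p/\log q$. Consider three conditions:

1. $\|z\|_\infty\le\tau$.
2. For every $j$, $\ \sum_{l:H_{lj}\ne0}\beta_l\le C_1(\log p)/b$.
3. For every $S'$, at least half of the indices $l\in\mathcal D$ have $\gamma_l\ge1/(16qb)$.

The first fails with probability at most $2p^{-7}$.

For the second, Lemma 8 gives $\mathbb Ee^{b\beta_l/20}\le5$. Different pairs are independent, so the failure probability is at most $p\cdot5^{120\log p}p^{-C_1/20}\le p^{-7}$.

For the third, Lemma 8 gives $\Pr[\gamma_l<1/(16qb)]\le1/(4q)$. A given $S'$ fails with probability at most $2^{|\mathcal D|}(4q)^{-|\mathcal D|/2}\le p^{-8d}$. At most $p^d$ sets lie at distance $d$ from $S$.

All three conditions therefore hold with probability at least $1-5p^{-7}$. Assume that they do.

*d) A certificate:* Apply Lemma 7 to each block of $y$, with the set $S$, to obtain $y=x^\circ+g^\circ$ with
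$$\boldsymbol\mu_l(g^\circ)=\gamma_l\,t_l(S).$$
Outside the blocks, set $x^\circ=y_S$. Each block has at least two coordinates outside $S$, so $\beta_l\le\tau$. Hence $\|g^\circ\|_\infty\le\tau$ and $\|x^\circ-y_S\|_\infty\le\tau$.

By (8), condition 3, and $1-\cos(2\pi/q)\ge8/q^2$,
$$\Lambda\big(F_S(g^\circ)-F_{S'}(g^\circ)\big)\ge\Lambda\cdot\frac{|\mathcal D|}2\cdot\frac1{16qb}\cdot\frac8{q^2}\ge4\tau d.$$
The other terms of $L_S(g^\circ)$ increase by at most $3\tau d/2$ when $S$ is replaced by $S'$. Therefore $L(g^\circ)=L_S(g^\circ)$.

Every $l\in\mathcal D$ has $H_{lj}\ne0$ for some $j\in S\triangle S'$. So (8) and condition 2 give
$$\Lambda\big(F_{S'}(x^\circ)-F_S(x^\circ)\big)\le2\sqrt2\,\Lambda\sum_{l\in\mathcal D}\beta_l\le\Gamma d.$$
It follows that
$$R_{S'}(x^\circ)-R_S(x^\circ)\le\sum_{j\in S'\setminus S}\Big(\Gamma+\tau-\frac a4\Big)+\sum_{j\in S\setminus S'}\Big(\Gamma+\frac a4-\frac{|x_j^\circ|}2\Big).$$
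The first sum is nonpositive. Since $|x_j^\circ|\ge|x_{0,j}|-2\tau$ on $S$, each term of the second is at most $(a-|x_{0,j}|)/2$. Therefore $R(x^\circ)\le R_S(x^\circ)+\mathcal W/2$.

Finally, consider the second inequality in (9). Lemma 7 gives $F_S(x^\circ)+F_S(g^\circ)=F_S(y)$. For $j\in S$, the construction in that lemma gives $|x_j^\circ|+|g_j^\circ|=|y_j|$, unless $j$ is the smallest entry of its block. In that case the excess is at most $\tau$. Moreover $|x_{0,j}|\le2\tau$, so the excess is at most $(a-|x_{0,j}|)/2$. Altogether,
$$R(x^\circ)+L(g^\circ)\le V+K(x^\circ-y_S)+\mathcal W.\tag{10}$$

*e) The error:* Lemma 6, (9) and (10) yield
$$K(T(y)-y_S)\le K(x^\circ-y_S)+\mathcal W+\eta.$$
The entries of $T(y)-y_S=z_{S^c}-(y-T(y))$ are bounded by $2\tau$, so $K$ is quadratic on both sides. Hence
$$\|T(y)-y_S\|^2\le\|x^\circ-y_S\|^2+8\tau\mathcal W+1/p.$$
By Lemmas 7 and 8, $\mathbb E\|x^\circ-y_S\|^2\le800m/b\le Cm^2/p$.

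We always have $\|T(y)-y_S\|\le\|z\|+\tau\sqrt p$. By Cauchy–Schwarz, the complement of the good event contributes at most $Cp^{-5/2}\log p$. This proves (4) for spread supports.

For larger $k$, permute the coordinates uniformly at random. Since $k/p\le1/16$, a fixed support fails to be spread with probability at most $p\,2^b(k/p)^{b/2}\le p^{-12}$. The same crude error bound covers this event. ■

### B. Binary Signals

Here the residual of each block stores the signal of the next block.

*Proof.* [of the upper bound in Theorem 3] We claim that error $O(1)$ is attainable in dimension $b^2+1$ whenever $a\ge2^{5b}$.

This claim suffices. Take $b=\lfloor\frac15\log_2a\rfloor$ and cut the coordinates into pieces of size $b^2+1$. By Lagrange's four-square theorem, a remainder of size at least four splits into four pieces of sizes $b_i^2+1$, with $b_i\le b$. On pieces of bounded size, use the identity ($\Psi=\frac12\|\cdot\|^2$, $f=0$). A direct sum of Bregman denoisers is a Bregman denoiser, and the errors add.

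*a) The denoiser:* To prove the claim, we may assume $b$ is large. Split the coordinates into a spare coordinate $*$ and blocks $x^{(1)},\dots,x^{(b)}$ of length $b$. Put $\delta=2^{-b}$ and
$$\ell_1(x)=x_*+\sum_{i=1}^b2^{-i}x_i^{(1)},\qquad\ell_r(x)=\sum_{i=1}^b2^{-i}x_i^{(r)}\quad(r\ge2).$$
For a sign vector $\xi$, let $\omega_r=\ell_r(\xi)$. This number determines the signs on which it depends, and its distinct values differ by at least $2\delta$. Define
$$R_{\xi,1}(x)=\omega_1\ell_1(x)-a\omega_1^2/2,\qquad L_{\xi,1}(g)=\omega_1\ell_1(g)-\omega_1^2/2.$$
For $r\ge2$, we have $|\omega_r|\le1$, and we define
$$\begin{aligned}R_{\xi,r}(x)&=h_{\omega_r}\big((x-a\xi)^{(r-1)}\big)+\delta^3\big(\omega_r\ell_r(x)-a\omega_r^2/2\big),\\ L_{\xi,r}(g)&=h_{\omega_r}\big(g^{(r-1)}\big)+\delta^3\omega_r\ell_r(g)-\delta\omega_r^2/2.\end{aligned}$$
For a large $\Lambda$ chosen below, set
$$R_\xi(x)=\|x-a\xi\|+\sum_{r=1}^b\Lambda^{b+1-r}R_{\xi,r}(x),\qquad L_\xi=\sum_{r=1}^b\Lambda^{b+1-r}L_{\xi,r}.$$
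Let $R=\max_\xi R_\xi$ and $L=\max_\xi L_\xi$. The terms involving $\ell_r(x)$ cancel in $R_\xi+R_{-\xi}$, so $R$ is coercive. Let $T$ be given by Lemma 6 with $\tau=b+2$ and $\eta=1$.

*b) A certificate:* Fix $x_0=a\xi$. Suppose that $\|z\|_\infty\le b$, and that every block of $z$ has $\beta-\alpha\ge2\delta$. By Lemma 8, this fails with probability at most $Cb^22^{-b}$.

For $2\le r\le b$, apply Lemma 7 with $S=\emptyset$ to write
$$z^{(r-1)}=u^{(r-1)}+g^{(r-1)},\qquad\mu(g^{(r-1)})=\delta\omega_r.$$
Set $g^{(b)}=z^{(b)}$, and choose $g_*$ so that $\ell_1(g)=\omega_1$. Put $u=z-g$ and $x^\circ=x_0+u$. Apart from the spare coordinate, all entries of $u$ and $g$ are bounded by $b$. Also $|g_*|\le\tau$ and $|\ell_1(u)|\le2b+2$.

Take $\xi'\ne\xi$. Let $r$ be the first index with $\Delta:=\ell_r(\xi')-\omega_r\ne0$. The terms at earlier levels agree for $\xi$ and $\xi'$. If $r\ge2$, then $\xi'=\xi$ on block $r-1$, and
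$$\begin{aligned}R_{\xi',r}(x^\circ)-R_{\xi,r}(x^\circ)&=\Delta\big(\mu(u^{(r-1)})+\delta^3\ell_r(u)\big)-\delta^3a\Delta^2/2\le|\Delta|(2b-\delta^{-1}),\\ L_{\xi',r}(g)-L_{\xi,r}(g)&=\delta^3\Delta\,\ell_r(g)-\delta\Delta^2/2\le|\Delta|\,\delta^2(\delta b-1).\end{aligned}$$
If $r=1$, the two differences are $\Delta\ell_1(u)-a\Delta^2/2$ and $-\Delta^2/2$. For large $b$, all four differences are at most $-\delta^3$.

The unweighted terms at later levels, and the norm term, are bounded by a number depending only on $a$ and $b$. Thus a sufficiently large $\Lambda=\Lambda(a,b)$ ensures that $R(x^\circ)=R_\xi(x^\circ)$ and $L(g)=L_\xi(g)$.

*c) The error:* Subadditivity gives $R_\xi(x)+L_\xi(y-x)\ge V+\|x-x_0\|$, with $V$ independent of $x$. By Lemma 7, equality holds at $x^\circ$. Lemma 6 now implies
$$\|T(y)-x_0\|\le\|u\|+1.$$
On the good event, the blocks contribute at most $b\cdot b\cdot400/b^2=400$ to $\mathbb E\|u\|^2$. The spare coordinate satisfies
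$$|u_*|\le|z_*|+2+\sum_i2^{-i}|z_i^{(1)}|+\beta(z^{(1)}),$$
so it contributes $O(1)$. Off the good event, use $\|T(y)-x_0\|\le\|z\|+\tau\sqrt{b^2+1}$. By Cauchy–Schwarz, this contributes at most $Cb^52^{-b/2}$. The claim follows. ■

## V. Proof of the Lower Bounds

The proof of Theorem 4 has three ingredients. The change of variables in the second follows the pattern of Talagrand's proof of the Gaussian transport inequality [21]. Write
$$W(y)=y-(1-s)T(y).$$

*a) The Jacobian:* Suppose first that $R$ and $L$ in (7) are smooth and strongly convex. With $x=T(y)$ and $g=y-x$, optimality reads $\nabla R(x)=\nabla L(g)=:\theta$. Differentiation gives
$$DT=(A+B)^{-1}B,\qquad A=\nabla^2R(x),\quad B=\nabla^2L(g).$$
This matrix is similar to $(A+B)^{-1/2}B(A+B)^{-1/2}$, so its eigenvalues $\nu_i$ lie in $(0,1)$. By the weighted arithmetic–geometric mean inequality,
$$\det DW=\prod_i(1-\nu_i+s\nu_i)\ge s^{\operatorname{div}T}.\tag{11}$$

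The map $W=g+sx$ is injective. Indeed, $W(y)=W(y')$ implies
$$\langle\theta-\theta',g-g'\rangle+s\langle\theta-\theta',x-x'\rangle=0,$$
and strict convexity forces $g=g'$ and $x=x'$.

*b) Entropy:* Let $\varphi$ be the standard Gaussian density. Injectivity gives $\int\varphi(W)\det DW\le1$. Let $\rho$ be a compactly supported $C^1$ probability density. By Jensen's inequality, $\int\rho\log(\varphi(W)\det DW/\rho)\le0$. Using (11) and integrating by parts, we obtain
$$-\int\rho\log\rho\le\frac p2\log(2\pi)+\frac12\int\rho\|W\|^2-\log\frac1s\int\langle\nabla\rho,T\rangle.\tag{12}$$

*c) Removing smoothness:* For a general convex denoiser, let $R_n$ be a mollification of $R$ at radius $n^{-2}$, plus $\|\cdot\|^2/n$. Define $L_n$ in the same way from
$$g\mapsto\inf_{g'}\ L(g')+n\|g-g'\|.$$
These last functions are finite for large $n$, are $n$-Lipschitz, and increase to $L$. Mollification changes them by at most $1/n$.

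Let $T_n$ be the denoiser of $(R_n,L_n)$. If $y_n\to y$, then $g\mapsto R_n(y_n-g)+L_n(g)$ epi-converges to $g\mapsto R(y-g)+L(g)$, by Section II-A. Hence $T_n(y_n)\to T(y)$. It follows that $T$ is continuous and that $T_n\to T$ locally uniformly. So (12) holds for $T$.

*Proof.* [of Theorem 4] Let $\rho$ be the density of $y$. It is smooth, with $\nabla\rho=-\rho\,\mathbb E[z\mid y]$. Since $x_0$ is bounded, $|\log\rho|$ grows at most quadratically.

Take a smooth compactly supported $\chi$, with values in $[0,1]$ and equal to one near the origin. Apply (12) to the normalization of $\rho\,\chi(\cdot/n)$. Since $T(y)$ is square integrable, dominated convergence gives (12) for $\rho$ itself. Subtracting the entropy $\frac p2\log(2\pi e)$ of $z$ yields
$$I(x_0;y)\le\tfrac12\big(\mathbb E\|W(y)\|^2-p\big)+\log(1/s)\,\mathbb E\langle z,u\rangle.$$
Substitute $W(y)=z+sx_0-(1-s)u$ and expand the square to obtain (5). ■

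*Proof.* [of Theorem 2(i)] Let $n=\lfloor p/k\rfloor$. By the choice of constants, we may assume $\log n\ge18$ and $a^2\ge8\log n$. Take $k$ disjoint groups of $n$ coordinates. Independently in each group, place one spike at a uniform position, with height uniform on $[a,2a]$.

The largest observation in a group misses the spike with probability at most $ne^{-a^2/4}\le1/n$. By Fano's inequality, the position contributes at least $\log n-1$ to the mutual information. Given the position, the height contributes at least $\log a-\frac12\log(2\pi e)$. Thus
$$I(x_0;y)\ge k(\log n+\log a-2.5).$$

Let $\mathcal E$ be the oracle gap averaged over this prior. We may assume it is finite. Since $u=z_S+(T(y)-y_S)$,
$$\mathbb E\langle z,u\rangle\le k+\sqrt{p\mathcal E},\qquad\mathbb E\|u\|^2\le2k+2\mathcal E.$$
Choose $s=\sqrt{\log n}/(4a)$ and put $\lambda=\log(1/s)$. Then $1\le\lambda\le\log a$ and $s^2\|x_0\|^2\le\frac14k\log n$. Inequality (5) gives
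$$k(\log n+\log a-2.5)\le k\log a+\lambda\sqrt{p\mathcal E}+\tfrac14k\log n+2k+2\mathcal E.$$
Hence $\frac12k\log n\le\lambda\sqrt{p\mathcal E}+2\mathcal E$. If $\mathcal E\le p$, this implies
$$\mathcal E\ge\frac{(k\log n)^2}{36\lambda^2p}.$$
If $\mathcal E>p$, the same bound holds because $k\log n\le p$. This proves (3). The prior does not depend on $T$, so the bound survives randomization. ■

*Proof.* [of the lower bound in Theorem 3] Let $x_0$ be uniform on $\{\pm a\}^p$, and put $r=\mathbb E\|u\|^2/p$, which we may assume finite. The ratio $I(x_0;y)/p$ does not depend on $p$, and tends to $\log2$ as $a\to\infty$. Taking $s=1/(a\log a)$ in (5) gives
$$\log2-o(1)\le\sqrt r\,\log(a\log a)+\frac1{\log^2a}+r.$$
Therefore $r\ge(1-o(1))(\log2/\log a)^2$, uniformly in $p$ and $T$. ■

## Appendix

### A. Details: The Probabilistic Lemmas in Sections III and IV

*Proof.* [of Lemma 8] Each $|v_i|$ has density at most one. If $\beta-\alpha\le t$, then some $|v_i|$ lies in $[M_i-t,M_i]$, where $M_i=\min_{j\ne i}|v_j|$. Independence and a union bound give the first claim.

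For the second, choose two disjoint sets of $\lfloor b/4\rfloor\ge b/5$ centered entries. If $\beta>t/b$, then all entries of one set exceed $t/b$ in magnitude. Log-concavity of the Gaussian tail gives $\Pr[|z_1|>r]\le e^{-\sqrt{2/\pi}\,r}\le e^{-r/2}$. The tail bound follows, and integrating it gives the moment bound. ■

*Proof.* [of Lemma 9] Choose the entries of $H$ independently. Set each to zero with probability $q^{-1/(2k)}$, and otherwise draw it uniformly from $\mathbb Z_q$.

An entry is nonzero with probability at most $\min\{1,(\log q)/(2k)\}$. So the number $N$ of nonzero entries in a column has mean at most $64\log p+1$. Since $\mathbb Ee^N\le e^{(e-1)\mathbb EN}$,
$$\Pr[N>120\log p]\le6p^{-10}.$$

Fix $w$ with $1\le d\le2k$ nonzero entries, and put $r=q^{-d/(2k)}\in[1/q,1]$. The entries of $Hw$ vanish independently, each with probability $r+(1-r)/q$. Let $X$ count its nonzero entries. For $q\ge8$ we have $2(1+r^{-1/2})\le2(1+\sqrt q)\le q$, which implies
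$$\mathbb Eq^{-X}\le\big(r+2(1-r)/q\big)^m\le r^{m/2}=q^{-dm/(4k)}.$$
Thus $\Pr[X\le dm/(8k)]\le q^{-dm/(8k)}\le p^{-16d}$. Note that $dm/(8k)\ge16d\log p/\log q$.

There are $p$ columns, and at most $(2p)^d$ vectors $w$ for each $d$. A union bound completes the proof. ■

### B. Details: The Proximal Baseline in Section I

*Proof.* [of Proposition 1] For $t\ge1$, let $u_t=\mathrm{prox}_{tf}(x_0+tz)-x_0$. Then $z-u_t/t\in\partial f(x_0+u_t)$, so monotonicity gives $\langle u_t/t-u_1,u_t-u_1\rangle\le0$. By Cauchy–Schwarz,
$$\big(\|u_t\|/t-\|u_1\|\big)\big(\|u_t\|-\|u_1\|\big)\le0,$$
and hence $\|u_t\|/t\le\|u_1\|$. Under any prior, $\mathbb E\|u_1\|^2$ is therefore at least the Bayes risk of estimating $x_0/t$ from $x_0/t+z$.

For binary signals, take the uniform prior and $t=a$. The Bayes risk is then a positive absolute constant per coordinate.

For sparse signals, place one spike of height $a$ uniformly in each of $k$ groups of size $n=\lfloor p/k\rfloor$. Fix $\epsilon\in(0,1)$, and take $t=a/a'$ with $a'=(1-\epsilon)\sqrt{2\log n}$. In the rescaled problem, the posterior probability of the true position $i$ in a group is at most
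$$\exp\Big(a'\big(a'+z_i-\max_{j\ne i}z_j\big)\Big),$$
where the maximum is over that group. This tends to zero in probability as $n\to\infty$. So the posterior mean has risk at least $(1-o(1))a'^2$ per group. Sum over the groups and let $\epsilon\to0$. ■
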